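\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Regret-Capacity Theorem for Misspecified Universal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In misspecified universal learning with log-loss, a learner competes with a hypothesis class $\Theta$ on data drawn from a larger class $\Phi$. Vituri and Feder used Sion's minimax theorem to identify the minimax regret as a conditional capacity with a misspecification penalty. This paper gives a direct proof. Starting from a prior, we keep adding small atoms at distributions for which the resulting mixture has large regret. Gibbs' inequality bounds the total added mass, so the weights converge, and Fatou's lemma completes the argument. No minimax theorem, compactness, differentiation or optimal prior is needed. The proof applies to arbitrary alphabets and classes of densities, and it treats the batch, online, supervised and combined settings together.
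\end{abstract}

\begin{IEEEkeywords}
Universal prediction, misspecification, batch learning, log-loss, minimax regret, redundancy-capacity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{earning} from data usually begins with a hypothesis class that is only an approximation of the truth. Universal prediction \cite{MF} describes this situation by two classes of distributions. An unknown source from a class $\Phi$ generates the data, and the learner's log-loss is compared with that of the best hypothesis in a class $\Theta\subseteq\Phi$. The basic quantity is the minimax regret, the smallest excess loss that can be guaranteed for all sources.

In the \emph{well-specified online setting}, where $\Theta=\Phi$ and a whole sequence is predicted, the minimax regret is a channel capacity \cite{Gallager,BRyabko,DL}; see \cite{Kemperman,Haussler} for general alphabets. In the \emph{batch setting}, where the prediction follows a training sample, it is a conditional capacity, as shown by Komaki \cite{Komaki}, Fogel and Feder \cite{FF}, and Bondaschi and Gastpar \cite{BG}. The \emph{misspecified} online problem was studied by Feder and Polyanskiy \cite{FP} and by Painsky and Feder \cite{PF}. Vituri and Feder (\cite{VF}, Theorem~6; see also \cite{VF24}) then showed that the misspecified batch regret equals
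\begin{equation}
\label{eq:intro}
\max_{\pi}\Big(I(Y_n;\Phi|Y^{n-1})-\E_\pi\{D(P_\phi\|\Theta)\}\Big),
\end{equation}
with a Bayesian mixture over $\Phi$ as the universal learner. This formula, with its online and supervised variants, is the main theorem of their framework and the subject of this paper.

The difficulty in (\ref{eq:intro}) is to find one predictor that is good for every source. There are two standard routes. The first, taken in \cite{VF}, leaves this step to a general minimax theorem \cite{Sion}. The second takes a maximizing prior and perturbs it toward a given source; see, e.g., (\cite{PW}, Chapter~5). The perturbation is short, but it needs three supporting arguments. Compactness and continuity must supply a maximizer. A general class has none, and requires a further approximation \cite{Kemperman}. Finally, in the batch setting a maximizer may give probability zero to some training samples, and then it does not specify a predictor. Komaki \cite{Komaki} resolves this on finite alphabets by differentiating at a sequence of constrained maximizers and extracting convergent subsequences.

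Our contribution is a proof that needs neither the minimax theorem nor these three arguments. We leave the prior unnormalized and only ever add mass to it. Let $C$ be the value of (\ref{eq:intro}). Each addition raises the objective by at least $C+\epsilon$ per unit of mass, while the objective never exceeds $C$ times the total mass. Hence the total mass stays bounded, and the weights converge because they increase. The limit is an $\epsilon$-minimax mixture.

The ingredients have well-known precedents. The optimality of the mixture for a fixed prior is classical \cite{Aitchison}. Our one-step inequality and the use of lower semicontinuity come from the perturbation proof, and summing the inequality is the ``be the leader'' argument \cite{KV}. Adding mass where the current solution performs badly is the idea of fictitious play \cite{Robinson} and of Wynn's design algorithm \cite{Wynn}. Freund and Schapire \cite{FS} also obtain a minimax theorem from a learning procedure. The mass bound is of the kind found in Ekeland's variational principle \cite{Ekeland}. The starting prior is the construction of Halmos and Savage \cite{HS}, and a prior with the same role appears in \cite{Komaki}. Nearly optimal discrete mixtures for arbitrary classes of finite-alphabet processes were built differently by D.~Ryabko \cite{DRyabko}. None of these results is assumed in our proof of (\ref{eq:intro}). What we believe to be new is their combination into a single increasing construction.

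The paper is organized as follows. Section~\ref{sec:def} defines the problem, and Section~\ref{sec:main} states the theorem and its consequences. Section~\ref{sec:constrained} shows that another principal claim of \cite{VF}, the asymptotic formula for the constrained setting, is false as stated. Section~\ref{sec:summary} is a summary. The proofs are in the Appendix.

\section{Formal Problem Definition}
\label{sec:def}
We use one notation for all modes of data arrival. Logarithms are natural.

\subsection{Misspecified Setting Definition}
The learner observes a context $U$ and predicts a target $V$. In the batch setting,
\[
U=Y^{n-1},\qquad V=Y_n .
\]
Both take values in arbitrary measurable spaces with $\sigma$-finite reference measures, written $du$ and $dv$. For discrete alphabets the integrals are sums. Each $\phi\in\Phi$ specifies a density $P_\phi(u,v)$, with marginal $P_\phi(u)$ and conditional $P_\phi(v|u)$. The hypothesis class $\Theta\subseteq\Phi$ is nonempty.

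A \emph{predictor} is a measurable conditional density $Q(v|u)$. Its conditional divergence from a source is
\[
D(P_\phi\|Q)=\E_{P_\phi}\left\{\log\frac{P_\phi(V|U)}{Q(V|U)}\right\}\in[0,\infty],
\]
and the misspecification penalty is
\[
d(\phi)\equiv D(P_\phi\|\Theta)=\inf_{\theta\in\Theta}D(P_\phi\|P_\theta).
\]
As in (\cite{VF}, Eq.~(3)), the regret against the best hypothesis and the minimax regret are
\begin{align*}
R(\phi,Q)&=D(P_\phi\|Q)-d(\phi),\\
F\equiv F(\Theta,\Phi)&=\inf_Q\sup_{\phi\in\Phi}R(\phi,Q).
\end{align*}

For this difference to be defined, sources with $d(\phi)=\infty$ are removed from $\Phi$; in \cite{VF} they receive no prior mass. On finite alphabets the removal does not affect the value of the problem. Indeed, mixing $Q$ with the uniform predictor at weight $\lambda$ costs at most $-\log(1-\lambda)$, and it makes the excess log-loss under every such source equal to $-\infty$.

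\subsection{Priors and Mixtures}
A \emph{prior} is a probability measure $\pi$ on $\Phi$ with $\E_\pi\{d\}<\infty$. Without this condition the objective in (\ref{eq:intro}) is $-\infty$ or undefined. Discrete priors need no structure on $\Phi$. General priors may also be admitted when $P_\phi(u,v)$ is jointly measurable and $d$ is measurable. Everything below holds under either convention.

A \emph{weight} $w$ is a positive multiple of a prior, and $|w|$ is its total mass. Adding an atom $t\delta_\phi$, $t>0$, to a weight gives a weight. For any finite nonzero measure $w$ on $\Phi$, define
\begin{equation}
\label{eq:mixture}
Q_w(u,v)=\int P_\phi(u,v)\,dw,\quad
Q_w(v|u)=\frac{Q_w(u,v)}{Q_w(u)},
\end{equation}
where $Q_w(u)=\int Q_w(u,v)\,dv$. Conditionals are set equal to a fixed density where the denominator is $0$ or $\infty$. For a weight $w$, let
\[
J(w)=\int R(\phi,Q_w)\,dw\in(-\infty,\infty].
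\]
By the definition of conditional mutual information, a prior satisfies
\[
J(\pi)=I(V;\Phi|U)-\E_\pi\{D(P_\phi\|\Theta)\}.
\]
We call a prior \emph{covering} if $Q_\pi(U)>0$ almost surely under every $P_\phi$.

\section{Misspecified Universal Learning}
\label{sec:main}
We first state the main theorem and then specialize it to the remaining settings.

\subsection{Batch Setting}
With $U=Y^{n-1}$ and $V=Y_n$, the first part of the following theorem is Theorem~6 of \cite{VF}. The second part is a by-product of the proof.

\begin{thm}
\label{thm:main}
The misspecified minimax regret satisfies
\begin{equation}
\label{eq:main}
F=\sup_\pi\Big(I(V;\Phi|U)-\E_\pi\{D(P_\phi\|\Theta)\}\Big),
\end{equation}
and for each prior $\pi$ the mixture $Q_\pi(v|u)$ in (\ref{eq:mixture}) minimizes the average regret.

Moreover, if $F<\infty$, then for every covering prior $\pi$ and every $\epsilon>0$ there is a discrete measure $a\ge0$ on $\Phi$ such that
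\[
|a|\le\frac{F-J(\pi)}{\epsilon},\qquad
\sup_{\phi\in\Phi}R(\phi,Q_{\pi+a})\le F+\epsilon .
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Theorem~\ref{thm:main} shows that a covering prior which nearly achieves the capacity needs only a small correction to be nearly minimax. If it achieves the capacity, then $a=0$ for every $\epsilon$, so $Q_\pi$ is exactly minimax. A discrete covering prior always exists, so discrete mixtures come arbitrarily close to the minimax regret.

The statement in \cite{VF} is written with a minimum and a maximum. The supremum in (\ref{eq:main}) need not be attained. For $n=1$ and $\Theta=\Phi=\{Ber(p):0<p<1\}$, it equals $\log2$, while every prior has $H(Y_1|\Phi)>0$. For completeness we record when the extrema exist. This is a standard compactness argument, and Theorem~\ref{thm:main} does not depend on it.

\begin{prop}
\label{prop:attain}
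Suppose that $F<\infty$.
\begin{enumerate}
\item A minimax predictor exists. If $\pi^*$ attains (\ref{eq:main}), every minimax predictor equals $Q_{\pi^*}$ almost everywhere on $\{Q_{\pi^*}(u)>0\}$.
\item Such a $\pi^*$ exists if the alphabets are finite and the set of sources is closed before those with infinite penalty are removed.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:further}.
\end{IEEEproof}

To see why contexts of probability zero need attention, let $n=2$ and let $\Theta=\Phi$ consist of the point masses at $00$, $01$ and $10$. Then $J(\pi)=H(Y_2|Y_1)$, whose unique maximizer is $\pi^*=(\frac12,\frac12,0)$. The ratio defining $Q_{\pi^*}(\cdot|1)$ is $0/0$, yet a minimax predictor must have $Q(0|1)\ge\frac12$.

\subsection{Online, Supervised and Combined Settings}
The other unconstrained regret formulas in \cite{VF} follow by choosing the context and the target. In the supervised cases the features $X^n$ have a known distribution that does not depend on $\phi$.

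\begin{cor}
\label{cor:settings}
Formula (\ref{eq:main}) gives the minimax regret in each of the following settings.
\begin{enumerate}
\item Online (\cite{VF}, Theorem~1): $U$ is constant and $V=Y^n$.
\item Supervised online, with causal sources and predictors (\cite{VF}, Theorem~4): $U=X^n$ and $V=Y^n$.
\item Supervised batch (\cite{VF}, Theorem~8): $U=(X^n,Y^{n-1})$ and $V=Y_n$.
\item Combined (\cite{VF}, Theorem~9): $U=Y^n$ and $V=(Y_{n+1},\dots,Y_{n+l})$, with both sides divided by $l$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:further}.
\end{IEEEproof}

In the first two settings every prior is covering, so every capacity-achieving prior gives a minimax mixture.

\section{Constrained Misspecified Universal Learning}
\label{sec:constrained}
Vituri and Feder also study an online learner restricted to mixtures over $\Theta$. Write $R_n^*(\Theta,\Phi)$ for its minimax regret. Our construction adds atoms outside $\Theta$, and we do not claim a new proof of their results on this setting. One of them, the asymptotic formula for smooth models (\cite{VF}, Theorem~13), is ruled out by the following bound.

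\begin{prop}
\label{prop:constrained}
If a source $\phi$ has a KL-projection $\theta^*\in\Theta$, then
\[
R_n^*(\Theta,\Theta\cup\{\phi\})\le\log\big(1+e^{R_n^*(\Theta,\Theta)}\big).
\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:constrained}.
\end{IEEEproof}

Take i.i.d.\ data, $\Theta=\{\mathcal N(\theta,1):0\le\theta\le1\}$, and let $\phi$ be Gaussian with mean $\frac12$ and variance $\frac12$. Its projection is the interior point $\frac12$. The Fisher information and the expected Hessian equal $1$. The score variance is $1$ on $\Theta$ and $\frac12$ under $\phi$. The formula in question would therefore give
\begin{align*}
R_n^*(\Theta,\Theta)&=\tfrac12\log\tfrac{n}{2\pi}-\tfrac12+o(1),\\
R_n^*(\Theta,\Theta\cup\{\phi\})&=\tfrac12\log\tfrac{n}{2\pi}-\tfrac14+o(1).
\end{align*}
By Proposition~\ref{prop:constrained}, the first line forces the second regret to exceed the first by at most $o(1)$, a contradiction. The same example applies to Theorems~14 and~16 of \cite{VF}, which specialize that formula. The capacity formula (\ref{eq:main}) is unaffected.

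\section{Summary}
\label{sec:summary}
The regret-capacity theorem for misspecified learning follows from Gibbs' inequality, a bound on the mass of an increasing sequence of weights, and Fatou's lemma. The argument needs no topology on the alphabets or on the class of sources. It is the same in all the unconstrained settings considered here, and it produces a nearly minimax Bayesian mixture even when no optimal prior exists.

\appendices

\section{Proof of the Regret-Capacity Theorem}
\label{app:main}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $C=\sup_\pi J(\pi)$. Scaling $w$ does not change $Q_w(v|u)$, so $J(w)\le C|w|$ for every weight.

\emph{Step 1: Gibbs' inequality.} For a weight $w$ and a predictor $Q$, integrate the identity $\log\frac{P_\phi}{Q}=\log\frac{P_\phi}{Q_w}+\log\frac{Q_w}{Q}$ between conditional densities against $P_\phi(u,v)\,du\,dv\,dw$. Both terms have integrable negative parts, since $-\log x\le1/x$. We obtain
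\begin{equation}
\label{eq:gibbs}
\int R(\phi,Q)\,dw=J(w)+|w|\,D(Q_{w/|w|}\|Q)\ge J(w).
\end{equation}
Thus $Q_\pi$ minimizes the average regret, and $F\ge C$. We may now assume $C<\infty$. Applying (\ref{eq:gibbs}) to the predictor $Q_{w+t\delta_\phi}$ gives
\begin{equation}
\label{eq:step}
J(w+t\delta_\phi)\ge J(w)+t\,R(\phi,Q_{w+t\delta_\phi}).
\end{equation}

\emph{Step 2: A covering prior exists.} Take a finite measure with the same null sets as $du$. Choose a countable family $\phi_1,\phi_2,\dots$ for which $\bigcup_i\{u:P_{\phi_i}(u)>0\}$ has the largest measure; the union of a maximizing sequence of families will do. No source adds more than a null set to this union. Hence $\pi\propto\sum_i2^{-i}(1+d(\phi_i))^{-1}\delta_{\phi_i}$ is a covering prior.

\emph{Step 3: Adding mass.} Fix $\epsilon>0$ and start from $w=\pi$, where $\pi$ is any covering prior. In stage $j=1,2,\dots$, as long as some $\phi$ satisfies
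\[
R(\phi,Q_{w+\delta_\phi/j})>C+\epsilon,
\]
replace $w$ by $w+\delta_\phi/j$. If the total mass added so far is $m$, then (\ref{eq:step}) yields
\[
J(\pi)+(C+\epsilon)m\le J(w)\le C(1+m),
\]
that is, $m\le(C-J(\pi))/\epsilon$. So each stage $j$ stops after finitely many additions, at a weight $w_j$ with
\begin{equation}
\label{eq:stop}
R(\phi,Q_{w_j+\delta_\phi/j})\le C+\epsilon\quad\text{for all }\phi\in\Phi.
\end{equation}
The weights $w_j$ increase to $\pi+a$, where $a$ is the sum of all the added atoms and $|a|\le(C-J(\pi))/\epsilon$.

\emph{Step 4: The limit.} Fix $\phi$. For almost every $u$ with $P_\phi(u)>0$ we have $0<Q_{\pi+a}(u)<\infty$, because $\pi$ is covering and $a$ is finite. For such $u$ and almost every $v$,
\[
Q_{w_j+\delta_\phi/j}(v|u)
=\frac{Q_{w_j}(u,v)+P_\phi(u,v)/j}{Q_{w_j}(u)+P_\phi(u)/j}
\]
therefore tends to $Q_{\pi+a}(v|u)$. For any predictor $Q$, writing $p=P_\phi(v|u)$ and $q=Q(v|u)$,
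\[
D(P_\phi\|Q)=\iint P_\phi(u)\Big(p\log\frac pq-p+q\Big)\,dv\,du,
\]
and the integrand is nonnegative. Fatou's lemma and (\ref{eq:stop}) give $R(\phi,Q_{\pi+a})\le C+\epsilon$. This holds for every $\phi$, so $F\le C+\epsilon$. As $\epsilon$ is arbitrary, $F=C$, and both parts of the theorem follow.
\end{IEEEproof}

\emph{Finite alphabets:} Here the limit can be omitted as well. Start from a finitely supported prior with $Q_\pi(u,v)\ge\eta>0$ on every pair that some source can produce, and run a single stage with atoms of size $t=\epsilon\eta$. On those pairs $Q_{w+t\delta_\phi}(v|u)\le(1+\epsilon)Q_w(v|u)$. The final weight therefore satisfies $R(\phi,Q_w)\le C+2\epsilon$ for all $\phi$.

\section{Attainment and Further Settings Proofs}
\label{app:further}

\begin{IEEEproof}[\textbf{Proof of Proposition~\ref{prop:attain}}]
1) Choose predictors $Q_k$ with worst-case regret at most $F+1/k$. On finite alphabets any limit point is minimax. In general we use Koml\'os' theorem \cite{Komlos}: a sequence bounded in $L^1$ of a probability space has a subsequence whose Ces\`aro means converge almost surely.

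Apply it to $Q_k(v|u)/h(v)$ under $g(u)h(v)\,du\,dv$, where $g$ and $h$ are positive probability densities. The resulting means $\bar Q_k$ converge almost everywhere to some $\bar q$, with $\int\bar q(v|u)\,dv\le1$ for almost every $u$ by Fatou's lemma. Adding the missing mass along $h$ gives a predictor $Q^*\ge\bar q$ almost everywhere. By convexity,
\[
\limsup_k D(P_\phi\|\bar Q_k)\le F+d(\phi).
\]
For $s>0$ we have $p\log(p/q)+sq\ge p(1+\log s)$, so Fatou's lemma applies to the left side with $p=P_\phi(v|u)$ and $q=\bar Q_k(v|u)$. It gives $D(P_\phi\|Q^*)\le F+d(\phi)+s$. Letting $s\to0$ shows that $Q^*$ is minimax.

If $Q^*$ is any minimax predictor and $J(\pi^*)=F$, then (\ref{eq:gibbs}) gives $F\ge F+D(Q_{\pi^*}\|Q^*)$. The divergence vanishes, which is the stated equality.

2) Let $\bar\Phi$ be the closed set of sources and let $N$ be the number of pairs $(u,v)$. Put
\[
b(P)=\inf_{\theta\in\Theta}\E_P\{-\log P_\theta(V|U)\}.
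\]
The expected log-loss, with values in $[0,\infty]$, is continuous in the predictor and jointly lower semicontinuous in the source and the predictor. Thus $b$ is a minimum over the compact closure of the conditionals $P_\theta(v|u)$, and is lower semicontinuous. We have
\[
J(\pi)=H_{Q_\pi}(V|U)-\E_\pi\{b(P_\phi)\},
\]
which depends only on the mean of the vector $(P_\phi,b(P_\phi))\in\mathbb R^{N+1}$. This mean lies in the convex hull of the values of the vector, so by Carath\'eodory's theorem $N+2$ atoms suffice. With $0\cdot\infty=0$, the objective is upper semicontinuous in their masses and their locations in $\bar\Phi$. These range over a compact set, so the maximum is attained. It is finite, and hence puts no mass on sources with infinite penalty.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Corollary~\ref{cor:settings}}]
Cases 1, 3 and 4 are substitutions in Theorem~\ref{thm:main}. In case 2, causality means that for each $t$ the conditional law of $Y^t$ given $x^n$ depends only on $x^t$. Since the feature distribution is common to all sources, $Q_w(y^n|x^n)$ is an average of the conditionals $P_\phi(y^n|x^n)$ with fixed coefficients, and so it is causal. The predictors supplied by Theorem~\ref{thm:main} are therefore allowed, and the restriction to causal predictors does not change the infimum. Finally,
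\[
I(Y^n;\Phi|X^n)=\sum_{t=1}^nI(Y_t;\Phi|X^n,Y^{t-1}),
\]
which is the quantity denoted by $I(\Phi\to Y^n|X^n)$ in \cite{VF}.
\end{IEEEproof}

\section{Constrained Misspecified Setting Proof}
\label{app:constrained}

\begin{IEEEproof}[\textbf{Proof of Proposition~\ref{prop:constrained}}]
We may assume $R_n^*(\Theta,\Theta)<\infty$. Let $r>R_n^*(\Theta,\Theta)$, and let $Q$ be a mixture over $\Theta$ whose regret on $\Theta$ is at most $r$. Then
\[
Q'=\frac{e^rQ+P_{\theta^*}}{1+e^r}
\]
is also a mixture over $\Theta$. Keeping only the first term of the numerator bounds its regret on $\Theta$ by $\log(1+e^r)$. Keeping only the second gives the same bound under $\phi$. Now let $r$ decrease to $R_n^*(\Theta,\Theta)$.
\end{IEEEproof}

\end{document}
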